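# Distribution Preserving Censoring Transformations for Survival Outcomes: An Exact Threshold and the Impossibility of Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Censoring unbiased transformations let learners built for complete outcomes estimate heterogeneous treatment effects from censored data, but they preserve only a conditional mean. We determine exactly when $n$ censored observational records, with or without competing risks, can instead be turned into order $n$ complete counterfactual records whose joint law is asymptotically correct in total variation. Every complete-data procedure then keeps its coverage and error probabilities. In Hölder models with $d$ covariates, such a transformation exists if and only if $\max(\beta_*,s_*)>d/2$, where $\beta_*$ and $s_*$ are explicit indices of the event hazards and of the selection mechanism. The two indices do not add. The index $\beta_*$ saturates at two unless the hazards are also smooth in time, so for $d\ge4$ even infinitely differentiable dependence on covariates may not suffice. Separable effects are strictly harder than total effects. We attain the threshold with distribution preserving analogues of the Buckley–James and inverse probability weighted transformations, and prove that the doubly robust transformation has no such analogue.

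*Keywords:* Bernoulli factory; censoring unbiased transformation; competing risks; double robustness; Le Cam deficiency; separable effects

## 1 Introduction

Most methods for heterogeneous treatment effects (HTEs) need completely observed outcomes. Xu et al. (2024) connect these methods to survival data through counterfactual censoring unbiased transformations (CUTs). They cover total effects and the separable effects of Stensrud et al. (2022), building on three classical transformations:

- The Buckley–James (1979) transformation relies on the event distribution.
- The inverse probability of censoring weighted (IPCW) transformation of Koul et al. (1981) relies on the censoring distribution.
- The augmented (AIPCW) transformation of Rubin and van der Laan (2007) is doubly robust, so either distribution suffices.

A CUT reproduces a conditional mean and nothing more. Xu et al. point out that this puts conformal and Bayesian intervals out of reach, and they list unenforced shape constraints as a further shortcoming. Their error bounds must also be derived learner by learner. Later work likewise treats particular learners (Frauen et al., 2025; Pryce et al., 2026; Ghosal et al., 2026).

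We ask when a transformation can reproduce the entire joint law of a complete counterfactual sample while losing only a constant factor in sample size. We give a necessary and sufficient condition for every dimension and every degree of Hölder smoothness. We also show that no such transformation is doubly robust.

The closest algorithm is that of Rindt et al. (2021), who reassign event times to synthetic subjects by optimal transport. They prove that a permutation test on the result is valid when censoring is independent of the covariates. Hsu et al. (2006) impute censored times from nearby risk sets. Thams et al. (2023) transfer arbitrary tests across a distribution shift by resampling $o(\sqrt n)$ points. Our criterion is the deficiency of Le Cam (1964), which also underlies sample amplification (Axelrod et al., 2024). The boundary $d/2$ is familiar from asymptotic equivalence (Brown and Low, 1996; Brown and Zhang, 1998; Reiß, 2008).

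We claim no novelty for that boundary, for passing events between subjects, or for rejection sampling. Our contributions are the indices that must exceed the boundary, constructions that reach them, and the impossibility results. We borrow three further ideas: unbiased noisy acceptance probabilities (Kennedy and Kuti, 1985), Bernoulli factories (Nacu and Peres, 2005), and testing a positive operator on quadratics (Korovkin, 1960).

Section 2 sets out the model. Section 3 states the two main theorems and describes the transformations. Section 4 gives error bounds and their consequences for inference, and Section 5 discusses limitations. Proofs are in the supplementary material.

## 2 Notation and Estimands

### 2.1 Notation

Let $X\in[0,1]^d$ be baseline covariates with density $f$, and let $A\in\{0,1\}$ be a treatment with propensity score $\pi(a\mid x)$. The event time is $T$, its cause is $J\in\{1,\dots,j^*\}$, and the censoring time is $T^C$. Follow-up ends at time 1. We observe $n$ i.i.d. copies of $O=(X,A,\widetilde T,\widetilde J)\sim P$, where
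$$\widetilde T=\min(T,T^C,1),\qquad \widetilde J=J\,1\{T=\widetilde T\}.$$

The cause-specific and censoring hazards are $\lambda_j(t\mid a,x)$ and $\lambda^C(t\mid a,x)$, with integrals $\Lambda_j$ and $\Lambda^C$. The at-risk process is $R(t)=1\{\widetilde T\ge t\}$. We write $\|\cdot\|_r$ for the Hölder norm of order $r$, with $\|\cdot\|_0$ the supremum norm.

### 2.2 Estimands of interest

A *regime* $\mathbf a=(a_1,\dots,a_{j^*})\in\{0,1\}^{j^*}$ sets the treatment component acting on each cause. Its complete outcome is
$$Y^{\mathbf a}=\big(\min(T^{\mathbf a},1),\ J^{\mathbf a}1\{T^{\mathbf a}\le1\}\big).$$
Total effects compare the two constant regimes. Separable direct and indirect effects involve a non-constant regime.

Fix a closed cube $D\subset(0,1)^d$. Our target $Q_P$ is the law of $(X,Y^{\mathbf a})$ given $X\in D$. On $D$, every survival, cumulative incidence and restricted mean HTE of Xu et al. is a contrast between two such laws.

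### 2.3 Identification

**Assumption 1** (Identification). Consistency, conditional ignorability and conditionally independent censoring hold. For non-constant regimes, the dismissible component conditions hold cause by cause.

Given $X=x$, the outcome $Y^{\mathbf a}$ then has cause-specific hazards $\lambda_j(t\mid a_j,x)$ (Martinussen and Stensrud, 2023).

**Assumption 2** (Positivity). For a fixed $L\ge2$, we have $1/L\le f\le L$, $\ 1/L\le\lambda_j\le L$, $\ \pi\ge1/L$ and $\lambda^C\le L$.

**Assumption 3** (Smoothness). For fixed $\alpha,\beta,s\ge0$ and all $t,a,x,j$,
$$\|\lambda_j(\cdot\mid a,x)\|_\alpha,\quad \|\lambda_j(t\mid a,\cdot)\|_\beta,\quad \|\lambda^C(t\mid a,\cdot)\|_s,\quad \|\pi(a\mid\cdot)\|_s\ \le L.$$

Call this model $\mathcal P(\alpha,\beta,s)$. An index equal to zero imposes only measurability. The density $f$ is unknown and need not be smooth.

## 3 Distribution preserving transformations

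### 3.1 Existence and double robustness

For a model $\mathcal P$, define
$$\Delta_n(m;\mathcal P)=\inf_{\mathcal K}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\mathcal KP^n,\ Q_P^m\big),$$
where $\mathcal K$ ranges over all randomized maps from $n$ observed records to $m$ complete records. We say that $\mathcal P$ admits a *distribution preserving transformation* (DPT) if $\Delta_n(\lfloor cn\rfloor;\mathcal P)\to0$ for some $c>0$.

Define
$$\beta_*=\begin{cases}\beta,&\beta\le2,\\ 2+(\beta-2)\vartheta,&\beta>2,\end{cases}\qquad\text{where }\ \vartheta=\frac{(d+2)\alpha}{(d+2)\alpha+\beta},$$
and
$$s_*=\begin{cases}s,&\mathbf a\text{ constant},\\ \min(s,\beta),&\text{otherwise}.\end{cases}$$

**Theorem 1** (Exact threshold). *Let $\mathcal P=\mathcal P(\alpha,\beta,s)$ and $\gamma=\max(\beta_*,s_*)$.*

*(i) If $\gamma>d/2$, then $\mathcal P$ admits a DPT.*

*(ii) If $\gamma\le d/2$, then $\liminf_n\Delta_n(\lfloor cn\rfloor;\mathcal P)>0$ for every $c>0$.*

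*(iii) If $\gamma<d/2$, then $\Delta_n(\lfloor n^{1-\delta}\rfloor;\mathcal P)\to1$ for some $\delta>0$.*

Part (i) uses one construction when $\beta_*>d/2$ and another when $s_*>d/2$. A doubly robust transformation would work without being told which condition holds. None exists.

**Theorem 2** (No double robustness). *Let $\mathcal U=\mathcal P(\alpha,\beta,s)\cup\mathcal P(\alpha',\beta',s')$ with $\beta\le d/2$ and $s'\le d/2$. However large the other four indices are,*
$$\liminf_n\Delta_n(\lfloor cn\rfloor;\mathcal U)>0\quad\text{for every }c>0.$$
*If both inequalities are strict, the same holds with $\lfloor n^{1-\delta}\rfloor$ records for some $\delta>0$.*

For a constant regime with $s>d/2$ and $\beta_*'>d/2$, each of the two models therefore admits a DPT, while their union does not.

**Remark 1** (The indices do not add). For a mean with outcomes missing at random and a sufficiently regular design, root-$n$ estimation needs only the *sum* of the two nuisance smoothness indices to exceed $d/2$ (Robins et al., 2017). A DPT needs one index to exceed $d/2$ by itself.

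**Remark 2** (Saturation). For $d\le3$, the condition $\beta_*>d/2$ is just $\beta>d/2$. For $d\ge4$ it becomes
$$\alpha>0\quad\text{and}\quad \frac d\beta+\frac{d-4}{(d+2)\alpha}<2.$$
Without time smoothness, no value of $\beta$ satisfies it. When $\alpha=\beta$, it reads $\beta>(d+1)/2-3/(d+2)$.

**Remark 3** (Separable effects). Total effects need no smoothness of the event hazards when $s>d/2$. Separable effects always need $\beta>d/2$. The proof shows that this is so even in a randomized trial without censoring, because the competing event itself selects who stays at risk.

### 3.2 Event transfer

Like the Buckley–James transformation, our first construction uses no censoring or propensity model.

**Step 1** (Matching). Split the sample into a main half and an auxiliary half. The covariates $X_1',\dots,X_m'$ of the first $m$ main subjects in $D$ define the *recipients*. All main subjects are *donors*. Partition $[0,1]^d$ into cubes of side $h$, with $nh^d\asymp\log^2n$.

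Fix a recipient $k$, a cause $j$ and a time $t$. Consider the $2^d$ cubes that touch the cube of $X_k'$ only at a corner. In each, take the centroid of the donors in arm $a_j$ who are at risk at $t$. One centroid lies in each orthant around $X_k'$, so $X_k'$ is a convex combination of them. Take the coefficients of least norm and spread each evenly over its donors. This gives predictable weights $\omega_i=\omega_{kji}(t)\ge0$, supported within $2\sqrt d\,h$ of $X_k'$, with
$$\sum_i\omega_i=1,\qquad \sum_i\omega_iX_i=X_k'.\tag{1}$$
For a function $g$, write $\bar g=\sum_i\omega_ig(X_i)$ and $\mathcal Dg=g(X_k')-\bar g$.

**Step 2** (Transfer). Move forward in time. When donor $i$ has an event of cause $j$ at $t$, offer it to at most one recipient, choosing $k$ with probability $2\omega_{kji}(t)$. An event-free recipient accepts with probability $\tilde r/2$, defined below, and receives the outcome $(t,j)$. Recipients who remain event-free receive $(1,0)$.

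At any time when the weights do not exist, or some $\sum_k\omega_{kji}(t)$ exceeds $1/2$, recipients instead receive artificial events of each cause at rate one.

If $\beta\le2$, $\alpha=0$ or $d\le2$, take $\tilde r=1$. Otherwise $\tilde r$ must remove the $O(h^2)$ bias of the positive weights. Each offer is then given its own nearly unbiased estimate of the required hazard ratio, as follows.

For a set of subjects from one arm in a cube $U$, we use the least squares increment of Aalen (1980):
$$d\widehat\Lambda(u\mid x)=v(x)^\top\Gamma(u)^{-1}\sum_iv(X_i)\,dN_i(u),\qquad \Gamma(u)=\sum_iR_i(u)v(X_i)v(X_i)^\top.\tag{2}$$
Here $N_i$ counts the relevant event. The vector $v$ lists the monomials of degree less than the relevant smoothness, in coordinates rescaling $U$ to the unit cube. Below, $\kappa>0$ is a small constant depending only on the model.

**Step 3** (Local fits). Fix a small $\delta'>0$. For $l=0,1$, partition $(0,1]\times[0,1]^d$ into dyadic blocks of duration $w_l$ and side $b_l$, where
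$$w_l\asymp b_l^{\beta/\alpha},\qquad nb_0^dw_0\asymp1,\qquad b_1\asymp n^{\delta'-\vartheta/d}.$$
Put $c_0=\min(\alpha,1)/\{6(d+1)\}$ and $r^*=\lceil1/c_0\rceil$. Divide the auxiliary half into groups of equal size $n_0\asymp n/\log^2n$: a pilot group, and groups $(q,r)$ for $1\le q\le\lceil3^d\log^2n\rceil$ and $0\le r\le r^*$.

From the pilot group, compute occurrence/exposure rates on a cubic grid of $[0,1]^{d+1}$ with box volume $\asymp n^{-1/6}$. Clip them to $[1/L,L]$.

Suppose an offer of cause $j$ at $(t,X_k')$ is the $q$th offer in its level-0 block. Let $p$ be the pilot estimate of $\lambda_j(t\mid a_j,X_k')$, and let $I\times U$ be the level-$l$ block containing the offer. From each group $(q,r)$ compute the polynomial
$$\tilde\lambda_{rl}(x)=\int_Ik_I(t,u)\,d\widehat\Lambda(u\mid x),$$
where $k_I$ is the kernel of the $L^2(I)$ projection onto polynomials of degree less than $\alpha$. Set the integrand to zero whenever $\Gamma(u)$ has an eigenvalue below $\kappa n_0b_l^d$.

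**Step 4** (Acceptance). Define $\tilde z^{\,l}\in\mathbb R^{r^*+1}$ by $\tilde z^{\,l}_0=\mathcal D\tilde\lambda_{0l}$ and $\tilde z^{\,l}_r=p-\overline{\tilde\lambda_{rl}}$ for $r\ge1$. Let
$$F(z)=\sum_{r=0}^{r^*}p^{-r-1}z_0z_1\cdots z_r.$$
Take $\tilde r$ to be
$$1+F(\tilde z^{\,0})+\nabla F(\tilde z^{\,0})\cdot(\tilde z^{\,1}-\tilde z^{\,0}),\tag{3}$$
clipped to $[1/2,2]$. If the groups have run out, take $\tilde r=1$.

### 3.3 Thinning

Our second construction is the counterpart of IPCW. It keeps some real records unchanged. The difficulty is to flip an acceptance coin with very small bias while using only $O(1)$ other subjects on average.

**Step 5** (Candidates). Take the first $\lfloor c'n\rfloor$ subjects as *candidates*, for a small $c'>0$, and the last $\lfloor n/2\rfloor$ as *references*. Put $a_0=a_1$. A candidate is eligible if $X=x\in D$, its outcome $(t,j)$ on $[0,1]$ is completely observed, and $A=a_j$. Define
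$$\ell=\Lambda^C(t\mid a_j,x)+\sum_{l\ge1:\ a_l\ne a_j}\{\Lambda_l(t\mid a_j,x)-\Lambda_l(t\mid a_l,x)\}.\tag{4}$$
Partition $[0,1]^d$ into cubes of side $b$, with $nb^d\asymp n^{\delta'}$. Each candidate draws unused references from its own cube. In (2), use degree less than $s_*$.

**Step 6** (Bounded estimates). To estimate one cumulative hazard in (4), start with $t_0=0$. At stage $k=1,2,\dots$, draw $4^k$ references and form (2) from those in the relevant arm. Let $n_k(u)$ count their relevant events in $(t_{k-1},u]$. Let $t_k$ be the first $u\ge t_{k-1}$ at which one of the following holds:

- $u=t$;
- $\Gamma(u+)$ has an eigenvalue below $\kappa4^k$;
- $n_k(u)\ge2L4^k(u-t_{k-1})+2^k$.

Add $\int_{(t_{k-1},t_k]}d\widehat\Lambda(u\mid x)$ to the estimate, and stop once $t_k=t$.

To estimate $\pi(a_j\mid x)$, draw batches of size $4^k$ until $\sum_iv(X_i)v(X_i)^\top$ has all eigenvalues at least $\kappa4^k$. Return that batch's least squares fit of $1\{A=a_j\}$ at $x$.

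**Step 7** (Acceptance). Step 6 gives estimates $\tilde\ell$ and $\tilde\pi$ bounded by a constant $C_0\ge2$ (Lemma 2). Each fresh copy $Z$ of either estimate yields a coin with success probability $1/2+Z/(4C_0)$. Use Bernoulli factories to turn these coins into two independent coins with probabilities
$$\exp(E\tilde\ell-C_0-1)\qquad\text{and}\qquad 1/(4LE\tilde\pi).$$
Accept an eligible candidate if both succeed. Output the first $m$ accepted records.

In either construction, the output is arbitrary if the required subjects run out.

## 4 Uncertainty quantification and error bounds

**Theorem 3** (Error bounds). *There is $c>0$ such that the following holds for every $\delta>0$, with $\delta'$ small enough, uniformly over $P\in\mathcal P(\alpha,\beta,s)$ and $m\le cn$.*

*(i) Event transfer satisfies $\mathrm{TV}(\mathcal KP^n,Q_P^m)=O\big(n^{1/2+\delta-\min(\beta_*/d,\,1)}\big)$.*

*(ii) If $s_*>0$, thinning satisfies $\mathrm{TV}(\mathcal KP^n,Q_P^m)=O\big(n^{1/2+\delta-s_*/d}\big)$.*

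**Corollary 1** (Plugging in to arbitrary learners). *Suppose $\gamma>d/2$ for every regime in a set $\mathcal A$. For some $c,\delta>0$, the data can be transformed into an uncensored trial of $\lfloor cn\rfloor$ subjects from $D$, randomized over $\mathcal A$, up to total variation $O(n^{-\delta})$. The coverage, level, power and error probabilities of any procedure differ from their values in a real such trial by $O(n^{-\delta})$, uniformly over procedures and over the model.*

*Proof.* Split the data into one part per regime and transform each part. Draw trial labels at random, and give each subject the next record of its regime. Total variation errors add across parts and cannot increase under further processing. ∎

For example, the conformal intervals of Lei and Candès (2021) for individual effects in randomized trials become available for restricted survival times, with coverage loss $O(n^{-\delta})$. Complete-data confidence bands transfer in the same way.

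The outputs are genuine competing risks outcomes. A learner that uses one set of nonnegative normalized weights per regime therefore returns monotone survival and incidence curves that sum to one. Its direct and indirect effects add up to its total effect.

## 5 Discussion

Theorems 1 and 2 describe how far the transformation approach of Xu et al. can be taken. Whole distributions can be preserved exactly when one of two smoothness conditions holds, and the analyst must know which one.

The obstruction has a simple form. To carry the fine structure of the event hazard, output events must lie next to real events. Real events occur more often where selection is weak, so the output also inherits the fine structure of the selection mechanism. An AIPCW pseudo-outcome cancels that structure with negative weights, which a sample of records cannot have.

Several questions are not settled here. We have not optimized the constant $c$, found the largest attainable $m$ below the threshold, or studied finite-sample performance. Our definition preserves the covariate law on $D$, and the lower bounds use this requirement. Time-varying confounders of censoring are not covered.

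---

# Supplementary material

## A Preliminaries

Throughout, $n$ is large and constants are uniform over the model. An event is *negligible* if its probability is $O(n^{-r})$ for every $r$. By Assumption 2, the covariates of subjects in either arm who are at risk at time 1 have a sub-density bounded below.

**Lemma 1.** *Consider finitely many units $k$, each with at most one event on $[0,1]$, of one of finitely many types $j$, and with no simultaneous events. Suppose the intensities in a filtration $(\mathcal F_t)$ are $R_k(t)\mu_{kj}(t)$. Let $\lambda_{kj}$ be $\mathcal F_0$-measurable hazards, and suppose all $\mu_{kj}$ and $\lambda_{kj}$ lie in $[1/C,C]$. Given $\mathcal F_0$, the Kullback–Leibler divergence of the outcomes from independent outcomes with hazards $\lambda_{kj}$ is at most*
$$C\,E\Big[\sum_{k,j}\int_0^1R_k(\mu_{kj}-\lambda_{kj})^2dt\ \Big|\ \mathcal F_0\Big].$$

*Proof.* Let
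$$Z=\prod_{\text{events}}\frac{\lambda_{kj}}{\mu_{kj}}\ \exp\Big\{\sum_{k,j}\int R_k(\mu_{kj}-\lambda_{kj})dt\Big\}.$$
This is the terminal value of a bounded likelihood ratio martingale. By Girsanov's theorem for point processes (Brémaud, 1981, Chapter VI), reweighting by $Z$ changes the intensities to $R_k\lambda_{kj}$. These depend only on $\mathcal F_0$ and the units' own history, so they determine the conditional law (Jacod, 1975). That law is the independent one.

By data processing, the divergence is at most
$$E[-\log Z\mid\mathcal F_0]=E\Big[\sum_{k,j}\int R_k\Big\{\mu_{kj}\log\frac{\mu_{kj}}{\lambda_{kj}}-\mu_{kj}+\lambda_{kj}\Big\}dt\ \Big|\ \mathcal F_0\Big].$$
Now use $y\log y-y+1\le(y-1)^2$. ∎

We need two properties of (2). Suppose $U$ has side $b$, the hazard is $r$-smooth in $x$, at most $Cn'$ subjects are used, and the eigenvalues of $\Gamma(u)$ are at least $\kappa n'$. Let $\Pi$ be the $L^2(U)$ projection onto the span of $v$.

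**(P1)** Each event changes the coefficients of $\widehat\Lambda$ by $O(1/n')$.

**(P2)** The compensator of $\widehat\Lambda$ has density $\Pi\lambda(u\mid\cdot)$ plus a polynomial with coefficients $O(b^r)$.

The first is immediate. For the second, the density is the least squares fit of $\lambda(u\mid\cdot)$ on the risk set. This fit reproduces $\Pi\lambda$, and $\lambda-\Pi\lambda=O(b^r)$ by Taylor's theorem.

## B Proof of Theorem 3(i)

**The weights.** By Chernoff's bound, the following hold outside a negligible event:

- at least $m$ main subjects lie in $D$;
- every cube of side $h$ has at least $nh^d/C$ donors of each arm at risk at time 1;
- every such cube has at most $Ccnh^d$ recipients, where $c$ is the constant in $m\le cn$.

For small $c$, the weights then exist at all times and $\sum_k\omega_{kji}\le1/2$. Given that enough subjects lie in $D$, the recipients' covariates are i.i.d. with the target law.

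Write $\lambda=\lambda_j(t\mid a_j,\cdot)$. By (1) and Taylor's theorem,
$$|\mathcal Dg|\le Ch^2\sup|\nabla^2g|,\qquad |\mathcal D\lambda|\le Ch^{\min(\beta,2)},\tag{5}$$
with the supremum taken within $2\sqrt d\,h$ of $X_k'$.

If $\tilde r=1$, an event-free recipient has cause-$j$ intensity $\bar\lambda$. Lemma 1 and Pinsker's inequality give total variation $O(\sqrt n\,h^{\min(\beta,2)})$. This proves the claim when $\beta\le2$, $\alpha=0$ or $d\le2$. Assume from now on that none of these holds.

**The scales.** We have $\beta\vartheta/\alpha=(d+2)(1-\vartheta)$, and hence
$$nb_1^dw_1\asymp n^{-2(1-\vartheta)/d+\delta'(d+\beta/\alpha)}.$$
For small $\delta'$ the exponent lies in $(-1,0)$. Since $b_l^dw_l\asymp b_l^{d+\beta/\alpha}$ and $nb_0^dw_0\asymp1$, the level-1 partition refines the level-0 partition. Moreover,
$$h\ll b_1,\qquad b_0^2\le Cb_1,\qquad \frac{(h/b_1)^2}{nb_1^dw_1}\le n^{-\delta'}.\tag{6}$$

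**A good event.** Let $\mathcal G$ be the event that:

1. for each group, arm and level-$l$ cube, there are at most $Cn_0b_l^d$ subjects and the eigenvalues of $\Gamma(1)$ are at least $\kappa n_0b_l^d$;
2. each level-0 block contains at most $\log^2n$ events from the whole sample;
3. the pilot has uniform error at most $Cn^{-c_0}$.

Its complement is negligible. For item 1, apply Bernstein's inequality entrywise, since $n_0b_l^d$ grows polynomially. For item 2, each count is binomial with bounded mean.

For item 3, Hoeffding's inequality puts all average occurrences and exposures within $n^{-1/3}$ of their means. Mean exposures are of order $n^{-1/6}$. The ratio of the means is a weighted average of the hazard over a box, on which the hazard varies by $O(n^{-c_0})$.

On $\mathcal G$, each level-0 block receives at most $3^d\log^2n$ offers, so the groups do not run out.

**The intensity.** Let $\mathcal F_t$ contain:

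- all covariates and treatments, and the pilot data;
- the main follow-up, the offers and the recipients' outcomes up to $t$;
- the other groups' follow-up up to the last level-0 grid time not exceeding $t$.

Fix a level-0 time interval. Let $\mathcal H$ be generated by the baseline variables, the pilot data, and the auxiliary follow-up before this interval. Define a *packet* to be the follow-up, during the interval, of groups $(q,0),\dots,(q,r^*)$ in one level-0 cube.

Given $\mathcal H$, the packets are independent of each other, of the main sample and of the randomization. Each is consulted at most once. The past determines which packet comes next in each cube, and it involves only packets already consulted. The next packet therefore has its conditional law given $\mathcal H$. Whenever the weights are in use, the intensity is
$$\mu_{kj}(t)=\bar\lambda\,E(\tilde r\mid\mathcal H),\tag{7}$$
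with $t$, $q$ and the weights held fixed in the expectation. In all cases $1/(2L)\le\mu_{kj}\le2L$.

Every quantity in (3) is deterministically bounded by a power of $n$. Replacing a quantity by one that agrees with it on $\mathcal G$ thus changes its conditional mean by at most $n^CP(\mathcal G^c\mid\mathcal H)$. Such errors have mean square $O(n^{-r})$ for every $r$. We omit them below.

**Clipping.** On $\mathcal G$, property (P1) and $|k_I|\le C/w_l$ bound the coefficients of $\tilde\lambda_{rl}$ by $C\log^4n/(nb_l^dw_l)$. The same bound holds for $\tilde z^{\,l}_r$ when $r\ge1$. By (5), it holds for $\tilde z^{\,l}_0$ with an extra factor $(h/b_l)^2$.

Each nonconstant monomial in (3) has one factor with $r=0$ and at most one factor with $l=1$. By (6), each is $O(n^{-\delta'}\log^Cn)$. Clipping is therefore inactive on $\mathcal G$.

**Bias.** Time smoothness gives
$$\int_Ik_I(t,u)\lambda_j(u\mid a_j,x)\,du=\lambda(x)+O(w_l^\alpha),\qquad w_l^\alpha\asymp b_l^\beta.$$
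Together with (P2), this shows that $E(\tilde\lambda_{rl}\mid\mathcal H)$ equals $\Pi\lambda$ plus a polynomial with coefficients $O(b_l^\beta)$. On $U$ and its neighbouring cubes, its difference from $\lambda$ is $O(b_l^\beta)$ and has second derivatives $O(b_l^{\beta-2})$.

Put $z^l=E(\tilde z^{\,l}\mid\mathcal H)$ and $z=(\mathcal D\lambda,\,p-\bar\lambda,\dots,p-\bar\lambda)$. By (5),
$$z_0=O(h^2),\qquad z_0^l-z_0=O(h^2b_l^{\beta-2}),\qquad z_r^l-z_r=O(b_l^\beta)\quad(r\ge1).$$
Each monomial in (3) uses each group at most once, so its conditional expectation factorizes. Also, $F$ is proportional to its first argument. Rescale that argument by $h^2$, and apply Taylor's theorem and (6):
$$\begin{aligned}E(\tilde r\mid\mathcal H)&=1+F(z^0)+\nabla F(z^0)\cdot(z^1-z^0)\\&=1+F(z^1)+O\big(h^2b_0^{2(\beta-2)}\big)\\&=1+F(z)+O\big(h^2b_1^{\beta-2}\big).\end{aligned}$$
Since $|p-\bar\lambda|\le Cn^{-c_0}$, summing the geometric series gives $F(z)=\mathcal D\lambda/\bar\lambda+O(1/n)$. By (7),
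$$\mu_{kj}(t)=\lambda(X_k')+O\big(h^2b_1^{\beta-2}+1/n\big).$$
For small $\delta'$ we have $h^2b_1^{\beta-2}=O(n^{\delta-\beta_*/d})$. Lemma 1 and Pinsker's inequality complete the proof. ∎

## C Proof of Theorem 3(ii)

First suppose that each cube has an infinite i.i.d. supply of references.

**Lemma 2.** *The estimates of Step 6 are bounded by a constant and have bias $O(b^{s_*})$. The number $N$ of references used satisfies $P(N>y)\le Ce^{-\sqrt y/C}$.*

*Proof.* During stage $k$, the eigenvalues of $\Gamma(u)$ are at least $\kappa4^k$, and at most $2L4^k(t_k-t_{k-1})+2^k+1$ events are counted. By (P1), the absolute contributions of all stages sum to at most
$$C\sum_k\{2L(t_k-t_{k-1})+2^{1-k}\}\le C(2L+2).$$

Condition on the earlier stages. Since $\Gamma(u+)\succeq\Gamma(1)$ for $u<1$, Hoeffding's inequality shows that the eigenvalue rule ends stage $k$ early with probability at most $Ce^{-4^k/C}$. The process $n_k$ has intensity at most $L4^k$, so
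$$\exp\{n_k(u)-2L4^k(u-t_{k-1})\}$$
is a supermartingale. The counting rule therefore ends the stage early with probability at most $e^{-2^k}$. This gives the tail bound and almost sure termination.

By optional stopping and (P2), stage $k$ has expected contribution
$$E\int_{t_{k-1}}^{t_k}\{\lambda(u\mid x)+O(b^{s_*})\}\,du.$$
The intervals partition $(0,t]$, so dominated convergence gives the bias bound.

For $\pi$, the stopping rule uses only covariates and obeys the same tail bound. The least squares weights reproduce polynomials and have bounded absolute sum, which gives boundedness and the stated bias. ∎

We use the following result of Nacu and Peres (2005, Theorem 2). If $g:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then i.i.d. $p$-coins, with $p\in I$ unknown, can be turned into a $g(p)$-coin. The number of coins used has an exponential tail. This tail is uniform over $I$ by compactness, because the likelihood ratio of $k$ coins at nearby values of $p$ is at most $(1+\eta)^k$ with $\eta$ arbitrarily small.

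Apply this result, after an affine change of variable, to $y\mapsto e^{y-C_0-1}$ on $[-C_0,C_0]$ and to $y\mapsto1/(4Ly)$ on $[1/(2L),2]$. By Lemma 2, an eligible candidate is accepted with probability
$$\text{const}\times\frac{e^\ell}{\pi(a_j\mid x)}\{1+O(b^{s_*})\}.$$

Eligible records have sub-density
$$f(x)\,\pi(a_j\mid x)\exp\Big\{-\Lambda^C(t\mid a_j,x)-\sum_{l\ge1}\Lambda_l(t\mid a_j,x)\Big\}\lambda_j(t\mid a_j,x),\qquad x\in D,$$
where the last factor is omitted for $j=0$. By (4), multiplying by $e^\ell/\pi(a_j\mid x)$ gives a constant multiple of the density of $Q_P$.

Candidates use disjoint, successively stopped segments of the reference sequences. Accepted records are therefore i.i.d., with density $1+O(b^{s_*})$ relative to $Q_P$. For $m$ records the Kullback–Leibler divergence is $O(mb^{2s_*})$, so the total variation is $O(\sqrt n\,b^{s_*})$. This is the stated bound for small $\delta'$.

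It remains to check that the finite sample suffices. By Wald's identity, a candidate uses $O(1)$ references on average. By the two tail bounds, using more than $\log^7n$ is negligible. Apply Chernoff's bound to the costs truncated at that level. Outside a negligible event, every cube has demand at most $Cc'nb^d$ and supply at least $nb^d/(4L)$. Choose $c'$ so that supply exceeds demand.

Each candidate is accepted with probability bounded below. For small $c$, obtaining fewer than $cn$ records is therefore negligible. ∎

## D Proof of Theorem 1

Part (i) follows from Theorem 3. Discarding records cannot increase total variation, so for (ii) and (iii) we may assume $m\le n$. Let $\varepsilon>0$ be small. Constants below do not depend on $\varepsilon$ or $m$.

### D.1 Construction

Choose dyadic subdivisions with $h\asymp\varepsilon n^{-1/d}$ and
$$\begin{cases}b=h,\quad w\asymp\varepsilon,&\beta\le2,\\ b\asymp n^{-\vartheta/d},\quad w\asymp\varepsilon^3n^{-(d+2)(1-\vartheta)/d},&\beta>2.\end{cases}$$
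Partition $D$ into *cells* $e$ of side $h$. The *core* of a cell is the concentric cube of half its side. Partition $(1/2,1]\times D$ into *blocks* $B$ of duration $w$ and side $b$. With $H=(b/h)^2$,
$$nh^d\le C\varepsilon,\qquad Hnb^dw\le C\varepsilon.\tag{8}$$

Let $\chi$ be a smooth $[0,1]$-valued function, compactly supported in $(0,1)^{d+1}$ and equal to one on $[1/8,7/8]^{d+1}$. Let $\chi_B$ be its rescaling to $B$, and $\chi_e$ its rescaling to $(0,1/2)\times e$. Writing $x^\circ$ for the rescaled covariate in $B$, set
$$\psi_B(t,x)=\chi_B(t,x)\,(1,\,x^\circ,\,|x^\circ|^2)\in\mathbb R^{d+2}.$$

Start with $X$ uniform, $\pi=1/2$ and all $\lambda_j=1$. Define a *removal hazard* in arm $a_1$ as follows.

- If $s_*=s$, set $\lambda^C=1$ and let removal be censoring.
- Otherwise set $\lambda^C=0$ and let removal be a cause $j'$ with $a_{j'}\ne a_1$.

In both cases $Q_P$ does not involve the removal hazard.

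Draw independent uniform $\sigma_B\in\{\pm1\}^{d+2}$ and $\zeta_e\in\{\pm1\}$. In arm $a_1$, replace the cause-1 hazard and the removal hazard by
$$1+\rho_1\sum_B\sigma_B\cdot\psi_B\qquad\text{and}\qquad 1+\rho_2\sum_e\zeta_e\chi_e,$$
where $\rho_1=c_1\min(b^\beta,w^\alpha)$ and $\rho_2=c_1h^{s_*}$. For small $c_1$, both perturbations are bounded by $1/2$ and all these laws belong to $\mathcal P$. Using $\alpha(d+2)(1-\vartheta)=\beta\vartheta$ when $\beta>2$, we obtain
$$H/\rho_1+1/\rho_2\le C\varepsilon^{-C}n^{\gamma/d}.\tag{9}$$

Fix a transformation $\mathcal K$ and compare two experiments.

- In the *real* experiment, the data are drawn from $P^n$ and the output is produced by $\mathcal K$.
- In the *ideal* experiment, the output is drawn from $Q_P^m$ and also serves as the data.

The two joint laws of signs and output differ in total variation by at most $\Delta=\sup_P\mathrm{TV}(\mathcal KP^n,Q_P^m)$. In both, the signs and the output are independent given the data.

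### D.2 Posterior means

In the data, let $N_e$ count the subjects in cell $e$. Let $N_B$ count the cause-1 events in $B$, restricted to arm $a_1$ in the real experiment. Let $E_B$ be $w$ times the number of subjects in the spatial cube of $B$.

The likelihood factorizes over blocks and cells, so all $\sigma_B$ and $\zeta_e$ are independent given the data. The factor for $\sigma_B$ is
$$\prod_{i\le N_B}\{1+\rho_1\sigma_B\cdot\psi_B(T_i,X_i)\}\ \exp(-\rho_1\sigma_B\cdot\Psi_B),\qquad|\Psi_B|\le CE_B,$$
where $\Psi_B$ is $\psi_B$ integrated over time at risk.

Tilting a distribution on the signs by $e^g$ changes its mean by $O(\sup|g|)$. Under the density $1+\rho_1\sigma\cdot\psi$, the mean is exactly $\rho_1\psi$. Hence
$$E(\sigma_B\mid\text{data})/\rho_1=1\{N_B=1\}\,\psi_B(T_i,X_i)+O\big(E_B+N_B1\{N_B\ge2\}\big),\tag{10}$$
where $i$ denotes the single event when $N_B=1$.

In the real experiment, each subject changes half the log odds of $\zeta_e$ by at most $\operatorname{artanh}\rho_2+\rho_2/2\le2\rho_2$. Thus
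$$|E(\zeta_e\mid\text{data})|\le2\rho_2N_e.\tag{11}$$
Suppose $e$ contains exactly one subject, who is in arm $a_1$, is at risk after time $1/2$, and lies within $h/8$ of the core. Then $\int\chi_e(t,X_i)\,dt\in[3/8,1/2]$, and
$$E(\zeta_e\mid\text{data})=-\tanh\Big\{\rho_2\int\chi_e(t,X_i)\,dt\Big\}\le-\rho_2/4.\tag{12}$$

### D.3 Two test statistics

Let $\mathcal S$ be the set of output records $k$ such that:

- $k$ has a cause-1 event at a point of some block $B(k)$ where $\chi_{B(k)}=1$;
- $X_k'$ lies in the core of its cell $e(k)$;
- no other output record lies in $e(k)$ or has a cause-1 event in $B(k)$.

Define $\Phi_k\in\mathbb R^{d+2}$ by
$$\psi_{B(k)}(t,x)\cdot\Phi_k=\chi_{B(k)}(t,x)\big(1-64|x-X_k'|^2/h^2\big),$$
so that $|\Phi_k|\le CH$. Put
$$W_1=\sum_{k\in\mathcal S}\Big(\frac{\sigma_{B(k)}\cdot\Phi_k}{\rho_1}-\frac{15}{16}\Big),\qquad W_2=\sum_{k\in\mathcal S}\frac{\zeta_{e(k)}}{4\rho_2}.$$
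These depend only on the signs and the output. Write $\overline W$ for a conditional mean given data and output.

The signs in these sums belong to distinct blocks and cells. The conditional variances of $W_1$, $W_2$ and $W_1+W_2$ are therefore at most
$$V^2=Cm(H/\rho_1+1/\rho_2)^2.\tag{13}$$

**Lemma 3.** *There are functions $\Xi\ge0$ and $Y$ of the data and output, with $E\,\Xi\le C\varepsilon n$ and $|Y|\le m$, such that*
$$\begin{aligned}&\text{real experiment:}&&\overline W_1\le Y+\Xi,&&\overline W_2\le-Y+\Xi;\\&\text{ideal experiment:}&&\overline W_1\ge|\mathcal S|/16-\Xi,&&\overline W_2=0.\end{aligned}$$
*In the ideal experiment, $E|\mathcal S|\ge c_2m$ for a constant $c_2>0$.*

*Proof.* Take
$$\Xi=C\Big[H\sum_{k\in\mathcal S}E_{B(k)}+H\sum_BN_B1\{N_B\ge2\}+\sum_eN_e1\{N_e\ge2\}\Big].$$
If $b=h$, the first term is at most $wn$, because the cells $e(k)$ are distinct. Otherwise $nb^d$ grows polynomially, so the largest count in a cube of side $b$ has mean $O(nb^d)$. The first term then has mean $O(Hn^2b^dw)$. Counting pairs bounds the means of the other two terms by $CHn^2b^dw$ and $Cn^2h^d$. Now (8) gives $E\,\Xi\le C\varepsilon n$.

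In the real experiment, call $k\in\mathcal S$ *matched* if $N_{e(k)}=N_{B(k)}=1$ and the subject with the event in $B(k)$ lies within $h/8$ of $X_k'$. Let $n_*$ be the number of matched records, and put
$$Y=n_*-15|\mathcal S|/16.$$

The remainders in (10), and the records with $N_{e(k)}\ge2$, are absorbed by $\Xi$. For a matched record, the main term of (10) multiplied by $\Phi_k$ is at most one. For an unmatched record with $N_{e(k)}\le1$ it is at most zero, because either $N_{B(k)}\ne1$ or the event is at distance at least $h/8$. This gives $\overline W_1\le Y+\Xi$.

Apply (12) to the matched records and (11) to the others:
$$\overline W_2\le-\frac{n_*}{16}+\frac{|\mathcal S|-n_*}2+\Xi\le-Y+\Xi.$$

In the ideal experiment, $\zeta$ is independent of the output, so $\overline W_2=0$. For $k\in\mathcal S$, the only event in $B(k)$ is that of $k$ itself, where $\psi_{B(k)}\cdot\Phi_k=1$. The bound on $\overline W_1$ follows from (10).

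Finally, the points satisfying the first two conditions for $\mathcal S$ have volume at least $(3/8)4^{-d}|D|$. Given the signs, each ideal record satisfies these conditions with probability at least some constant $2c_2$. It then fails the third with probability at most $Cm(h^d+b^dw)\le C\varepsilon\le1/2$. ∎

### D.4 Completion

Let $\phi$ clip its argument to $[-M,M]$. It is increasing and 1-Lipschitz, and $|\phi(y)-y|\le y^2/M$. Suppose $W$ has conditional variance at most $V^2$ and $\overline W\le Y'+2\Xi$, where $Y'$ is a function of the data and output with $|Y'|\le m$. Then
$$E\phi(W)\le E\phi(W-\overline W+Y')+2E\,\Xi\le EY'+\eta,\qquad\eta=C\varepsilon n+\frac{V^2+m^2}M.\tag{14}$$
The corresponding lower bound holds in the same way.

Choose $\varepsilon=c_3m/n$ and $M=(V^2+m^2)/(c_3m)$, with $c_3$ so small that $\eta\le c_2m/128$.

**Part (ii).** Take $W=W_1+W_2$. By Lemma 3 and (14), $E\phi(W)$ is at most $\eta$ in the real experiment and at least $c_2m/16-\eta$ in the ideal one. The two expectations differ by at most $2M\Delta$. With (9) and (13), this gives
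$$\Delta\ge\frac{1}{C(1+V^2/m^2)},\qquad \frac{V^2}{m^2}\le C(n/m)^Cn^{2\gamma/d-1}.\tag{15}$$
When $m\asymp n$ and $\gamma\le d/2$, this bounds $\Delta$ away from zero uniformly over $\mathcal K$.

**Part (iii).** Take instead $m=\lfloor n^{1-\delta}\rfloor$ and $\varepsilon=n^{-2\delta}$. For small $\delta$, both $V$ and $E\,\Xi$ are $o(m)$. In the real experiment, $W\le o_p(m)$. In the ideal experiment, the last paragraph of the proof of Lemma 3 and the law of large numbers give $|\mathcal S|\ge2c_2m-o_p(m)$.

The event $\{W>c_2m/16\}$ thus has probability tending to zero in the real experiment and to one in the ideal experiment, uniformly over $\mathcal K$. ∎

## E Proof of Theorem 2

Use the construction of Section D with $b=h$, $w\asymp\varepsilon$, and censoring as the removal mechanism. Lemma 3 applies to these scales for any value of $\beta$. Set
$$\rho=c_1\min\big(h^\beta,\,w^\alpha,\,h^{s'},\,n^{-1/3}\big).$$
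Consider two priors.

- Prior 1 perturbs only the event hazard, with $\rho_1=\rho$. Censoring and propensity are constant, so its laws belong to $\mathcal P(\alpha,\beta,s)$.
- Prior 2 perturbs only the censoring hazard, with $\rho_2=\rho$. The event hazards are constant, so its laws belong to $\mathcal P(\alpha',\beta',s')$.

The data cannot distinguish these priors. Under either mixture, the intensities in the filtration of the data are the posterior means of the intensities given the past (Brémaud, 1981, Chapter II). The tilting bound of Section D.2 shows that the signs attached to cell $e$ have posterior mean $O(\rho N_e)$ at all times. The mixture hazards in that cell therefore equal $1+O(\rho^2N_e)$.

By Lemma 1, each mixture has Kullback–Leibler divergence at most
$$C\rho^4\,E\sum_eN_e^3\le Cn\rho^4\to0$$
from the unperturbed law. The variable $Y$ of Lemma 3 is the same bounded function of data and output under both priors. Its two real-experiment means thus satisfy $E_1Y-E_2Y=o(m)$.

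Use $W_1$ under prior 1 and $W_2$ under prior 2. Each bound in Lemma 3 uses only the corresponding perturbation, and now $V^2=Cm/\rho^2$. Choose $\varepsilon$ and $M$ as for part (ii) of Theorem 1. Writing $\Delta$ for the worst error of $\mathcal K$ over $\mathcal U$, four applications of (14) give
$$\begin{aligned}4M\Delta&\ge\sum_{i=1}^2\big\{E_i^{\rm ideal}\phi(W_i)-E_i^{\rm real}\phi(W_i)\big\}\\&\ge\frac{c_2m}{16}-(E_1Y-E_2Y)-4\eta\ \ge\ \frac{c_2m}{32}-o(m).\end{aligned}$$
Therefore $\Delta\ge\min(1,m\rho^2)/C$.

If $m\asymp n$ and $\max(\beta,s')\le d/2$, then $m\rho^2$ is bounded away from zero. If $\max(\beta,s')<d/2$ and $m=\lfloor n^{1-\delta}\rfloor$ with $\delta$ small, then $m\rho^2\to\infty$. This proves both claims. ∎
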